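\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amssymb, enumerate}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{claim}[thm]{Claim}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eqdef}{\stackrel{\rm def}{=}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Id}{Id}

\title{On a Simultaneous Converse of Talagrand's Influence Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Klein, Levi, Safra, Shikhelman and Spinka showed that Talagrand's inequality is, up to constants, the only obstruction to keeping the influences of a roughly balanced Boolean function below prescribed bounds. We ask when a whole matrix of bounds can be met by roughly balanced functions of the same $n$ bits which are nearly independent, both in entropy and in the operator norm of their correlation matrix. We give criteria which are necessary with one constant and sufficient with another. For general functions the criterion is Hall's condition on the entries that survive a Talagrand-type test. For monotone functions it is an operator-norm condition. In particular, for a large constant $C$ and large $n$, there are $n$ independent balanced functions with all influences at most $C\log n/n$, while the largest nearly independent family of roughly balanced monotone functions with this bound has size of order $n/\log^2 n$.
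\end{abstract}

\section{Introduction}

By the theorem of Kahn, Kalai and Linial \cite{KKL88}, a balanced Boolean function of $n$ bits has a variable of influence $\Omega(\log n/n)$. The tribes function of Ben-Or and Linial \cite{BL} shows that this order is optimal. Talagrand \cite{Tal94} strengthened the theorem to
\[ \sum_{j=1}^n \frac{\Inf_j[f]}{1-\log \Inf_j[f]} \ge c\cdot \Var[f] .\]
Klein, Levi, Safra, Shikhelman and Spinka \cite{KLSSS15} proved a converse: if the corresponding sum for numbers $a_1,\dots,a_n$ exceeds a constant, then a roughly balanced function, built from tribes of unequal sizes, has $\Inf_j[f]<a_j$ for all $j$.

We study what happens when the same $n$ voters have to make $m$ decisions. Given a matrix $A=(a_{ij})$, are there roughly balanced, \emph{nearly independent} functions $f_1,\dots,f_m$ with $\Inf_j[f_i]\le a_{ij}$? Each row must satisfy Talagrand's condition. There must also be enough bits for all the functions, which is a condition of Hall type. These two requirements together turn out not to suffice. We show that, up to constants, the right criterion is Hall's condition after deleting the entries that are too small for their row to use (Theorem~\ref{thm:general}). Monotone functions have a different criterion: $A$ must dominate a matrix of small operator norm whose rows still satisfy Talagrand's condition (Theorem~\ref{thm:monotone}). When all the bounds equal $a\ge C\log n/n$, monotonicity reduces the possible number of decisions by a factor of order $\log^2(2/a)$ (Corollary~\ref{cor:uniform}).

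The closest earlier result is \cite{KLSSS15}, which is the case $m=1$. Lower bounds on the correlation of monotone functions in terms of their influences were given for pairs in \cite{Tal96,KKM16} and on average over a family in \cite{Kel09}. Influences on functions with many output bits appear in work on random selection \cite{CGRS25}, where the output is treated as a whole. We know of no earlier criterion for a matrix of bounds.

\section{Main Results}

Throughout, $x$ is uniform in $\{0,1\}^n$, $x^j$ is $x$ with its $j$-th bit flipped, and $\log$ is to base $2$. For a map $f$ on $\{0,1\}^n$ with any range, let $\Inf_j[f]\eqdef\Pr[f(x)\ne f(x^j)]$. Boolean functions take values in $\{0,1\}$. Such a function is \emph{balanced} if $\E[f]=1/2$ and \emph{roughly balanced} if $1/4\le\E[f]\le3/4$.

Let $A\in[0,1]^{m\times n}$ have rows $a_1,\dots,a_m$. Boolean functions $f_1,\dots,f_m$ \emph{obey} $A$ if $\Inf_j[f_i]\le a_{ij}$ for all $i,j$. Write $R$ for their correlation matrix, $H$ for Shannon entropy in bits, and $f_I=(f_i)_{i\in I}$. The norm of a matrix is its $\ell_2$ operator norm. Non-constant functions $f_1,\dots,f_m$ are \emph{$\varepsilon$-independent} if
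\[ \|R-\Id\|\le\varepsilon \qquad\text{and}\qquad H(f_I)\ge\sum_{i\in I}H(f_i)-\varepsilon|I| \quad\text{for all } I\subseteq[m]. \]

Put $\ell(t)\eqdef1-\log t$, with $\ell(0)=\infty$. For $a\in[0,1]^n$ and $L\ge1$, define
\[ T_L(a)\eqdef\sum_{j=1}^n\frac{a_j}{\max\{L,\ell(a_j)\}} .\]
This is non-increasing in $L$, and $T(a)\eqdef T_1(a)$ is the Talagrand sum. Given $K>0$, we call the entry $(i,j)$ \emph{$K$-reachable} if $a_{ij}>0$ and $T_{\ell(a_{ij})}(a_i)\ge K$. We say that $A$ satisfies the \emph{Hall--Talagrand condition with constant $K$} if
\begin{equation}\label{eq:hall}
\sum_{j=1}^n\min\Big\{1,\sum_{\substack{i\in I\\ (i,j)\text{ is $K$-reachable}}}a_{ij}\Big\}\ \ge\ K|I| \qquad\text{for all } I\subseteq[m].
\end{equation}

\begin{thm}\label{thm:general}
Let $A\in[0,1]^{m\times n}$.
\begin{enumerate}[(a)]
\item For every $\delta>0$ there is $K=K(\delta)>0$ such that, if some functions obeying $A$ have $H(f_I)\ge\delta|I|$ for all $I$, then $A$ satisfies \eqref{eq:hall} with constant $K$.
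\item If $A$ satisfies \eqref{eq:hall} with a constant $K\ge2500$, then $A$ is obeyed by balanced $(30/K)$-independent functions. If in addition all the rows of $A$ are equal, the functions can be chosen independent.
\end{enumerate}
\end{thm}

Part (a) applies, with $\delta=0.3$, to every roughly balanced $\frac12$-independent family. Reachability cannot be omitted from \eqref{eq:hall}. To see this, fix a large integer $M$, and let each of $m$ equal rows consist of $M$ entries $1$ and $Mm$ entries $1/m$. Every row has Talagrand sum at least $M$, and without the reachability restriction \eqref{eq:hall} holds with constant $M$. However, $T_{\ell(1/m)}(a_i)=2M/\ell(1/m)\to0$ as $m\to\infty$. So for any fixed $K$ and large $m$ only $M$ columns are reachable, and \eqref{eq:hall} fails.

\begin{proof}
We begin with a form of the theorems of Talagrand \cite{Tal94} and Friedgut \cite{Fri98}.

\begin{claim}\label{clm:junta}
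Let $f$ be Boolean with $\Inf_j[f]\le a_j$ for all $j$, and let $F=2f-1$. For $L\ge1$ and $J=\{j:\ell(a_j)<L\}$,
\[ \sum_{S\not\subseteq J}\widehat F(S)^2\le10\,T_L(a). \]
In particular, taking $L=1$, we have $4\Var[f]\le10\,T(a)$.
\end{claim}

\begin{proof}
We may discard the variables with $a_j=0$. Write $\ell_j=\ell(a_j)$. Bonami's hypercontractive inequality \cite{Bon70}, applied to the $j$-th discrete derivative of $F$, gives $\sum_{S\ni j}3^{1-|S|}\widehat F(S)^2\le a_j^{3/2}$. Hence
\[ \sum_{S\ni j,\ |S|\le\ell_j/8}\widehat F(S)^2\le3^{\ell_j/8-1}\,2^{(1-\ell_j)/2}\,a_j\le\frac{\sqrt2}{3}\,2^{-\ell_j/4}a_j\le\frac{2a_j}{\ell_j}. \]
Given $S\not\subseteq J$, choose $j\in S$ with $\ell_j$ maximal, so that $\ell_j\ge L$. The sets with $|S|\le\ell_j/8$ contribute at most $\sum_{j\notin J}2a_j/\ell_j\le2T_L(a)$. Every other set satisfies $\sum_{k\in S}1/\max\{L,\ell_k\}\ge|S|/\ell_j>1/8$. Since $\sum_{S\ni k}\widehat F(S)^2=\Inf_k[f]\le a_k$, these sets contribute at most $8T_L(a)$.
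\end{proof}

We now prove (a). Let $h$ be the binary entropy function, and choose $0<K\le1/10$ with $K+h(5K)\le\delta$. Let $J_i$ be the set of $j$ for which $(i,j)$ is $K$-reachable. Let $z$ be an independent copy of $x$, and let $g_i(x,z)$ be the value of $f_i$ at the point which agrees with $x$ on $J_i$ and with $z$ elsewhere.

If every positive entry of row $i$ is reachable, then $g_i=f_i$. Otherwise, let $L$ be the least value of $\ell(a_{ij})$ among its unreachable positive entries. Then $J_i=\{j:\ell(a_{ij})<L\}$ and $T_L(a_i)<K$. By Claim~\ref{clm:junta}, with $F_i=2f_i-1$,
\[ \Pr[f_i(x)\ne g_i(x,z)]=\frac12\sum_{S\not\subseteq J_i}\widehat{F_i}(S)^2\le5K. \]
Any map $G$ on the cube satisfies $H(G)\le\sum_j\Inf_j[G]$, because the chain rule gives
\[ n-H(G)=H(x\mid G)\ge\sum_jH\big(x_j\mid G,(x_k)_{k\ne j}\big)=\sum_j(1-\Inf_j[G]). \]
Applying this to $g_I(\cdot,z)$ and averaging over $z$, we get
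\[ \delta|I|\le H(f_I\mid z)\le H(g_I\mid z)+\sum_{i\in I}H(f_i\oplus g_i)\le\sum_j\min\Big\{1,\sum_{i\in I:\,j\in J_i}a_{ij}\Big\}+h(5K)|I| .\]
This yields \eqref{eq:hall}.

\medbreak

For (b), each function will use some of the bits to compute an address, and will then output the bit at that address. The next claim supplies the addresses. It is a many-valued version of the theorem of \cite{KLSSS15}.

\begin{claim}\label{clm:address}
If $T_L(a)\ge60$, then there is a map $g$ on the cube which takes each value with probability at most $2^{-L}$ and has $\Inf_j[g]\le a_j$ for all $j$.
\end{claim}

\begin{proof}
For $k\ge1$, let $V_k=\{j:k-1<\ell(a_j)\le k\}$. Form as many disjoint blocks of size $d_k=\max\{\lceil L\rceil,k+1\}$ in $V_k$ as possible, and give each of them weight $2^{-1-k}$. For $j\in V_k$ we have $2^{1-k}\le a_j<2^{2-k}$ and $d_k\le3\max\{L,\ell(a_j)\}$. So the total weight of the blocks is at least
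\[ \sum_{k\ge1}\Big(\frac{|V_k|}{d_k}-1\Big)2^{-1-k}\ge\frac{T_L(a)}{24}-\frac12\ge2. \]

Number the blocks, and let $p_r\le1/4$ be the weight of block $r$. If this block has size $d$, read its bits as a uniform element $Y_r$ of $\{2^{-d},2\cdot2^{-d},\dots,1\}$. As $2^{-d}\le p_r$, for all $u\ge0$ we have
\[ \Pr[Y_r\le u]\le u\qquad\text{and}\qquad\Pr[Y_r>u]\le e^{p_r-u}. \]
Declare the \emph{winner} to be the least $r$ which minimizes $Y_r/p_r$. Let $g(x)$ consist of the winner together with the bits of its block. Each value of $g$ then has probability at most $2^{-L}$.

Put $M_r=\min_{s\ne r}Y_s/p_s$. Since $\sum_{s\ne r}p_s\ge1$, we have $\Pr[M_r>t]\le e^{1-t}$ for $t\ge1$, and so $\E[M_r]\le2$. Block $r$ therefore wins with probability at most $\Pr[Y_r\le p_rM_r]\le2p_r$. Flipping a bit $j$ of this block changes $g$ only if the block wins at $x$ or at $x^j$. Hence $\Inf_j[g]\le4p_r\le a_j$. Bits outside the blocks have no influence.
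\end{proof}

We shall also use the rounding theorem of Beck and Fiala \cite{BF81}: \emph{if every column of a real matrix $M$ has $\ell_1$ norm at most $t$ and $y\in[0,1]^d$, then $\|M(z-y)\|_\infty\le t$ for some $z\in\{0,1\}^d$.} To recall its proof, call a row active if its $\ell_1$ norm on the fractional coordinates exceeds $t$. There are fewer active rows than fractional coordinates. So we can move these coordinates, preserving the values of the active rows, until one more becomes integral, and repeat. A row changes by at most $t$ after it becomes inactive.

Assume \eqref{eq:hall} with $K\ge2500$. Consider the network with capacity $K$ from the source to each row, $a_{ij}$ on each reachable entry, and $1$ from each column to the sink. By \eqref{eq:hall}, every cut has capacity at least $Km$. So there are numbers $w_{ij}\in[0,a_{ij}]$, supported on the reachable entries, with row sums $K$ and column sums at most $1$. Rounding the ratios $w_{ij}/a_{ij}$ on these entries, with $t=2$, we may instead assume that
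\[ w_{ij}\in\{0,a_{ij}\},\qquad K-2\le\sum_jw_{ij}\le K+2,\qquad\sum_iw_{ij}\le3, \]
with the support still consisting of reachable entries.

Let $L_i$ be the largest value of $\ell(a_{ij})$ among the reachable entries of row $i$. Since $T_{L_i}(a_i)\ge K$, we can choose
\[ 0\le q_{ij}\le\frac{a_{ij}}{\max\{L_i,\ell(a_{ij})\}}\qquad\text{with}\qquad\sum_jq_{ij}=K. \]
Write $w_i(S)$ and $q_i(S)$ for the sums over $j\in S$. A bit may have to serve as an address bit for some rows and as an output bit for others. The following claim arranges that every address is known before the bit to which it points.

\begin{claim}\label{clm:order}
The columns can be ordered so that, for every $i$, some initial segment $U_i$ satisfies $q_i(U_i)\ge K/3$ and $w_i([n]\setminus U_i)\ge K/5$.
\end{claim}

\begin{proof}
For a non-empty set of rows $I$, let $Z(I)=\{j:\sum_{i\in I}q_{ij}>6\}$. Then $|Z(I)|\le K|I|/6$, so $\sum_{i\in I}w_i(Z(I))\le K|I|/2$. Thus some $i\in I$ has $w_i(Z(I))\le K/2$. Placing this row last and repeating, we number the rows so that the increasing sets $Z_i=Z(\{1,\dots,i\})$ satisfy $w_i(Z_i)\le K/2$.

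Round the vector $(\frac12,\dots,\frac12)$ with respect to the $2m$ linear forms $\sum_{j\notin Z_i}w_{ij}y_j$ and $\sum_{j\notin Z_i}q_{ij}y_j$. By the definition of $Z_i$, the coefficients of each $y_j$ sum to at most $3+6$. We obtain $D\subseteq[n]$ such that, for all $i$,
\[ w_i(D\setminus Z_i)\ge\tfrac12\big(K-2-\tfrac K2\big)-9\ge\tfrac K5,\qquad q_i(D\setminus Z_i)\le\tfrac K2+9\le\tfrac{2K}3. \]
List first the columns outside $D$, then those in $D\cap Z_1$, then the remaining ones in $D\cap Z_2$, and so on, ending with $D\setminus Z_m$. The sets $U_i=[n]\setminus(D\setminus Z_i)$ are initial segments with the required properties.
\end{proof}

Relabel the columns in this order, and put $L_i'=L_i+\log(K+2)$. The restriction of $a_i$ to $U_i$ satisfies
\[ T_{L_i'}(a_i|_{U_i})\ge\frac{q_i(U_i)}{1+\log(K+2)}\ge\frac{K}{3(1+\log(K+2))}\ge60. \]
Claim~\ref{clm:address} gives a map $g_i$ of the bits in $U_i$, with $\Inf_j[g_i]\le a_{ij}$, whose values have probability at most $\eta_i=2^{-L_i}/(K+2)$. Represent these values by consecutive arcs of $\mathbb R/\mathbb Z$ whose lengths are their probabilities, and let $\theta_i(x)$ be the left endpoint of the arc of $g_i(x)$. Then $\theta_i(x)$ lies in any given half-open arc of length $p$ with probability at most $p+\eta_i$.

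Let $D_i=\{j\notin U_i:w_{ij}>0\}$. Partition the circle a second time, into half-open arcs $Q_{ij}$, $j\in D_i$, of lengths $p_{ij}=w_{ij}/w_i(D_i)$. Since $w_{ij}=a_{ij}\ge2^{1-L_i}$ on $D_i$, we have $\eta_i\le p_{ij}\le5w_{ij}/K$. Given a shift $s_i$, let $\pi_i(x)$ be the index $j$ with $\theta_i(x)+s_i\in Q_{ij}$, and define
\[ f_i(x)\eqdef x_{\pi_i(x)} .\]
For every choice of shift,
\begin{equation}\label{eq:load}
\Pr[\pi_i=j]\le10\,w_{ij}/K\qquad\text{for all } j.
\end{equation}
If $j\in U_i$ then $\Inf_j[f_i]\le\Inf_j[g_i]$, and otherwise $\Inf_j[f_i]=\Pr[\pi_i=j]$. So the functions obey $A$.

Choose the shifts to minimize $\sum_{i<k}\Pr[\pi_i=\pi_k]$, which takes only finitely many values. Replacing $s_i$ by a uniformly random shift cannot decrease this sum, and makes $\pi_i$ independent of $x$ with distribution $(p_{ij})_j$. Therefore, by \eqref{eq:load}, for every $i$,
\begin{equation}\label{eq:collision}
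\sum_{k\ne i}\Pr[\pi_i=\pi_k]\le\sum_{j\in D_i}p_{ij}\sum_{k\ne i}\Pr[\pi_k=j]\le\frac{30}K .
\end{equation}

It remains to deduce near independence. The event $\{\pi_i=j\}$ is determined by $x_1,\dots,x_{j-1}$. Thus
\[ 2f_i-1=\sum_j\mathbf 1_{\{\pi_i=j\}}(2x_j-1) \]
is a sum of martingale differences. It follows that $f_i$ is balanced and that $R_{ik}=\Pr[\pi_i=\pi_k]$. Hence $\|R-\Id\|\le30/K$ by \eqref{eq:collision}. Moreover, whenever $\pi_i=j$ for some $i\in I$, the bit $x_j$ can be recovered from $x_1,\dots,x_{j-1}$ and $f_I$. Consequently,
\begin{equation}\label{eq:entropy}
H(f_I)=\sum_j\big(1-H(x_j\mid x_1,\dots,x_{j-1},f_I)\big)\ge\E\,\big|\{\pi_i:i\in I\}\big| .
\end{equation}
By \eqref{eq:collision}, the right side is at least $(1-15/K)|I|$.

Finally, suppose that every row equals $a$. Define $L$, $q$ and $\eta$ as above, now without the index $i$. By \eqref{eq:hall} for $I=[m]$, there are $0\le w_j\le\min\{a_j,1/m\}$, supported on the reachable entries, with sum $K$. Rounding $(\frac12,\dots,\frac12)$ with respect to $w$ and $q$ gives a set $U$ with $q(U)\ge K/2-2$ and $w([n]\setminus U)\ge K/2-2$. List $U$ first. Construct $\theta$ and the arcs $Q_j$ as before, and use them for all rows, with shifts $s_i=i/m$. For $j\notin U$ with $w_j>0$, we have $\Pr[\pi_i=j]\le5a_j/K+\eta\le a_j$, so the functions obey $A$. Every arc $Q_j$ has length at most $1/m$, so $\pi_1(x),\dots,\pi_m(x)$ are always distinct. By \eqref{eq:entropy}, $H(f_{[m]})=m$, and the functions are independent and balanced.
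\end{proof}

We turn to monotone (that is, non-decreasing) functions. With inequalities between matrices taken entrywise, define
\[ \beta_K(A)\eqdef\min\big\{\|B\|\ :\ 0\le B\le A,\ \ T(b_i)\ge K\text{ for every row $b_i$ of $B$}\big\}, \]
and let $\beta_K(A)=\infty$ if there is no such $B$. A \emph{tribes function} is an OR of ANDs of disjoint sets of variables, called its tribes.

\begin{thm}\label{thm:monotone}
Let $A\in[0,1]^{m\times n}$.
\begin{enumerate}[(a)]
\item Roughly balanced monotone functions obeying $A$ satisfy $\|R\|\ge\beta_{3/40}(A)^2$.
\item If $\beta=\beta_{17}(A)$ is finite, then $A$ is obeyed by tribes functions with $3/7\le\E[f_i]\le4/7$ and $\|R\|\le(1+2\beta)^2$. These functions are $(4\beta+4\beta^2)$-independent.
\end{enumerate}
\end{thm}

\begin{proof}
For (a), let $b_{ij}=\Inf_j[f_i]$. As $\Var[f_i]\ge3/16$, Claim~\ref{clm:junta} gives $T(b_i)\ge3/40$. By monotonicity, $\E[f_i\cdot(2x_j-1)]=b_{ij}/2$. So Bessel's inequality gives, for all $c\in\mathbb R^m$,
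\[ \tfrac14\|B^{\top}c\|^2\le\Var\Big[\sum_ic_if_i\Big]\le\tfrac14\|R\|\,\|c\|^2 .\]
Thus $\|B\|^2\le\|R\|$.

For (b), we place the tribes of \cite{KLSSS15} at random, and show that the resulting function correlates little with any function fixed in advance. For $\phi\colon\{0,1\}^n\to\mathbb R$, put
\[ \phi_j\eqdef\E[\phi\mid x_1,\dots,x_j]-\E[\phi\mid x_1,\dots,x_{j-1}], \]
so that $\sum_j\|\phi_j\|_2^2=\Var[\phi]$. We write $\mathbf E$ for expectation over the random placement.

\begin{claim}\label{clm:tribes}
If $b\in[0,1]^n$ and $T(b)\ge17$, then there is a random tribes function $f$ which always has $3/7\le\E[f]\le4/7$ and $\Inf_j[f]\le b_j$ for all $j$, and which satisfies
\[ \mathbf E\big[\Cov(f,\phi)^2\big]\le\frac e4\Big(\sum_jb_j\|\phi_j\|_2\Big)^2\qquad\text{for every }\phi .\]
\end{claim}

\begin{proof}
For $k\ge2$, let $V_k$ be the set of $j$ with $b_j>0$ and $\max\{2,\lceil\ell(b_j)\rceil\}=k$. For $j\in V_k$ we have $b_j\ge2^{1-k}$ and $b_j/\ell(b_j)\le8\cdot2^{-k}/k$. Let $t_k=\lfloor|V_k|/k\rfloor$ if $|V_k|\ge k^2$, and $t_k=0$ otherwise. In both cases $t_k\ge|V_k|/k-k$, so
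\[ \sum_{k\ge2}t_k2^{-k}\ge\frac{T(b)}8-\frac32\ge\frac58>\ln\frac74 .\]
Hence $\prod_k(1-2^{-k})^{t_k}\le4/7$. Each factor $1-2^{-k}$ is at least $3/4$, so we may decrease the $t_k$ until the product lies in $[3/7,4/7]$. Independently for each $k$, choose $t_k$ disjoint $k$-subsets of $V_k$ uniformly at random, and let $f$ have these sets as its tribes. Its expectation is as required, and $\Inf_j[f]\le2^{1-k}\le b_j$ for $j\in V_k$.

Since $\phi_j(x^j)=-\phi_j(x)$, we have $\Cov(f,\phi)=\sum_jX_j$, where
\[ X_j=\tfrac12\,\E\big[(f(x)-f(x^j))\,\phi_j(x)\big]. \]
If $j$ lies in no tribe, then $X_j=0$. Condition on $j\in V_k$ lying in a tribe $S\cup\{j\}$. Then $S$ is uniform among the $N$ subsets of $V_k\setminus\{j\}$ of size $k-1$. Writing $u_S(x)=\prod_{r\in S}x_r$, we have $|X_j|\le\frac12\langle u_S,|\phi_j|\rangle$, where the inner product is that of $L^2(\{0,1\}^n)$.

The quadratic form $\psi\mapsto N^{-1}\sum_S\langle u_S,\psi\rangle^2$ has the same largest eigenvalue as the non-negative symmetric matrix $(\langle u_S,u_{S'}\rangle/N)_{S,S'}$. With $S'$ uniform, each row sum of this matrix equals
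\[ 4^{1-k}\,\mathbf E\big[2^{|S\cap S'|}\big]=4^{1-k}\sum_{W\subseteq S}\Pr[W\subseteq S']\le4^{1-k}\Big(1+\frac{k-1}{|V_k|-1}\Big)^{k-1}\le e\,b_j^2, \]
where we used $|V_k|\ge k^2$. Therefore $\mathbf E[X_j^2]\le\frac e4\,b_j^2\|\phi_j\|_2^2$, and the claim follows from Minkowski's inequality.
\end{proof}

Marcus, Spielman and Srivastava \cite[Theorem 1.4]{MSS15} proved that if $v_i$ are independent, finitely supported random vectors with $\sum_i\mathbf E[v_iv_i^*]=\Id$ and $\mathbf E\|v_i\|^2\le\alpha$, then $\|\sum_iv_iv_i^*\|\le(1+\sqrt\alpha)^2$ with positive probability. By rescaling, and adding short deterministic vectors to complete the sum to the identity, this gives the following. If the $v_i$ are independent, finitely supported random unit vectors with $\sum_i\mathbf E[v_iv_i^*]\preceq\gamma\Id$, then $\|\sum_iv_iv_i^*\|\le(1+\sqrt\gamma)^2$ with positive probability.

Let $B$ attain $\beta_{17}(A)$. Apply Claim~\ref{clm:tribes} independently to each row of $B$, and put $v_i=(f_i-\E[f_i])/\sqrt{\Var[f_i]}$. As $\Var[f_i]\ge12/49$, for every $\phi$ we have
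\[ \sum_i\mathbf E\big[\langle v_i,\phi\rangle^2\big]\le\frac{49}{12}\cdot\frac e4\sum_i\Big(\sum_jb_{ij}\|\phi_j\|_2\Big)^2\le4\beta^2\|\phi\|_2^2 .\]
Since $R$ is the Gram matrix of the $v_i$, some outcome has $\|R\|\le(1+2\beta)^2$. Fix such an outcome. By Harris' inequality \cite{Har60}, monotone functions have non-negative covariance. Thus $R-\Id$ has non-negative entries, and the Perron--Frobenius theorem gives $\|R-\Id\|=\|R\|-1\le4\beta+4\beta^2$.

It remains to bound the entropy. Fix $i\in I$, let $I'=\{k\in I:k<i\}$, and write $\E[f_i\mid f_{I'}]=\Psi(f_{I'})$ with $\Psi\colon\{0,1\}^{I'}\to[0,1]$. The function $\sum_{k\in I'}f_k-\Psi(f_{I'})$ is monotone, so Harris' inequality gives
\[ \Var[\Psi(f_{I'})]=\Cov(f_i,\Psi(f_{I'}))\le\sum_{k\in I'}\Cov(f_i,f_k)\le\frac14\sum_{k\in I'}R_{ik}. \]
Bounding relative entropy by the $\chi^2$-divergence, we obtain
\[ H(f_i)-H(f_i\mid f_{I'})\le\log e\cdot\frac{\Var[\Psi(f_{I'})]}{\Var[f_i]}\le2\sum_{k\in I'}R_{ik}. \]
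Summing over $i\in I$ gives
\[ \sum_{i\in I}H(f_i)-H(f_I)\le\mathbf 1_I^{\top}(R-\Id)\mathbf 1_I\le\|R-\Id\|\,|I| .\qedhere \]
\end{proof}

In both theorems, the gap between the constants in (a) and (b) is closed by repeating each column a bounded number of times. Indeed, if $A$ satisfies \eqref{eq:hall} with constant $K$, then $r$ copies of $A$ side by side satisfy it with constant $rK$. Likewise, $r$ copies of $r^{-3/4}B$ side by side have norm $r^{-1/4}\|B\|$, and their Talagrand sums are at least $r^{1/4}/(1+\log r)$ times those of $B$. We do not know whether exact independence is always possible in Theorem~\ref{thm:general}(b) when the rows differ and $K$ is large.

We end with the case in which all the bounds are equal.

\begin{cor}\label{cor:uniform}
For every $0<\varepsilon\le1/2$ there are $C,c>0$ such that the following hold whenever $n\ge2$ and $C\log n/n\le a\le1$.
\begin{enumerate}[(a)]
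\item There are $n$ independent balanced functions of $n$ bits with all influences at most $a$.
\item The largest number of $\varepsilon$-independent, roughly balanced, monotone functions of $n$ bits with all influences at most $a$ lies between $c\,n/\ell(a)^2$ and $300\,n/\ell(a)^2$.
\end{enumerate}
\end{cor}

\begin{proof}
Theorem~\ref{thm:general} already gives $\lfloor n/2500\rfloor$ functions in (a). To get all $n$, we construct a bijection of the cube. Write $x=(y,z)$, with $y$ and $z$ of lengths $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Apply Claim~\ref{clm:address} to each half, with $L=\log n$ and all bounds equal to $a'=300\log n/n$. Grouping the values greedily gives maps $\sigma(y)\in\mathbb Z_{n_2}$ and $\tau(z)\in\mathbb Z_{n_1}$, with influences at most $a'$, which take each value with probability at most $2/n_1$. Define
\[ z'_i=z_{i+\sigma(y)},\qquad y'_i=y_{i+\tau(z')} .\]
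The maps $(y,z)\mapsto(y,z')\mapsto(y',z')$ are bijections. So the $n$ output bits are independent and balanced, and $y$ is independent of $z'$.

Flipping $y_j$ changes only $y'_{j-\tau(z')}$, unless it changes $\sigma(y)$. Flipping $z_j$ changes only $z'_{j-\sigma(y)}$, unless it changes $\tau(z')$. Each exception has probability at most $a'$, the second because the position $j-\sigma(y)$ is independent of $z'$. Thus every influence is at most $a'+2/n_1$, which is at most $a$ if $C\ge306$.

For the upper bound in (b), suppose that $B$ has entries in $[0,a]$ and $T(b_i)\ge3/40$ for all $i$. Its row sums are then at least $\frac3{40}\ell(a)$, so $\|B\|\ge\frac3{40}\ell(a)\sqrt{m/n}$. As $\|R\|\le3/2$, Theorem~\ref{thm:monotone}(a) gives $m\le300\,n/\ell(a)^2$.

For the lower bound, choose $b_0=b_0(\varepsilon)\in(0,1)$ such that $18\,t\,\ell(t)\le\varepsilon^2/128$ for $0<t\le b_0$. Put $b=\min\{a,b_0\}$ and $d=\lceil17\ell(b)/b\rceil$. If $C$ is large, then $d\le n$. Let row $i$ of $B$ equal $b$ in the columns $(i-1)d+1,\dots,id$ modulo $n$, and $0$ elsewhere. Then $T(b_i)\ge17$. Bounding $\|B\|^2$ by the product of the largest row sum and the largest column sum, we get
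\[ \|B\|^2\le db\cdot b\Big(\frac{md}n+1\Big)\le\frac{324\,\ell(b)^2m}{n}+\frac{\varepsilon^2}{128}. \]
We have $\ell(b)\le\ell(b_0)\ell(a)$, and $n/\ell(a)^2$ is large when $C$ is large. So for small $c$ and large $C$, taking $m=\lceil c\,n/\ell(a)^2\rceil$ gives $\|B\|\le\varepsilon/8$. Theorem~\ref{thm:monotone}(b) completes the proof.
\end{proof}

\section{Acknowledgments}

Several ingredients are borrowed. Tribes of unequal sizes, and the stopping rule that balances them, come from \cite{KLSSS15}. Random partitions into tribes were used by Ajtai and Linial \cite{AL93}, where $n/\log^2n$ appears as a coalition size. Choosing a leader who then supplies the output goes back to \cite{BL}, and the race in Claim~\ref{clm:address} is a weighted form of min-wise hashing \cite{Bro97}. The bound $H(G)\le\sum_j\Inf_j[G]$ is the usual entropy proof of the edge-isoperimetric inequality. The Bessel step in Theorem~\ref{thm:monotone}(a) is the argument of Keller \cite{Kel09}, and the comparison of covariances at the end of that proof follows Newman \cite{New80}. Data-dependent rotations, as in Corollary~\ref{cor:uniform}, are familiar from the cipher RC5 \cite{Riv94}.

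\begin{thebibliography}{99}

\bibitem{AL93} M. Ajtai and N. Linial. The influence of large coalitions. \emph{Combinatorica} 13 (1993), 129--145.

\bibitem{BF81} J. Beck and T. Fiala. ``Integer-making'' theorems. \emph{Discrete Appl. Math.} 3 (1981), 1--8.

\bibitem{BL} M. Ben-Or and N. Linial. Collective coin flipping. In \emph{Randomness and Computation}, Advances in Computing Research 5 (1989), 91--115.

\bibitem{Bon70} A. Bonami. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Ann. Inst. Fourier} 20 (1970), 335--402.

\bibitem{Bro97} A. Z. Broder. On the resemblance and containment of documents. In \emph{Compression and Complexity of Sequences} (1997), 21--29.

\bibitem{CGRS25} E. Chattopadhyay, M. Gurumukhani, N. Ringach and R. A. Servedio. Improved bounds for coin flipping, leader election, and random selection. arXiv:2504.01856 (2025).

\bibitem{Fri98} E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. \emph{Combinatorica} 18 (1998), 27--35.

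\bibitem{Har60} T. E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56 (1960), 13--20.

\bibitem{KKL88} J. Kahn, G. Kalai and N. Linial. The influence of variables on Boolean functions. In \emph{Proc. 29th FOCS} (1988), 68--80.

\bibitem{KKM16} G. Kalai, N. Keller and E. Mossel. On the correlation of increasing families. \emph{J. Combin. Theory Ser. A} 144 (2016), 250--276.

\bibitem{Kel09} N. Keller. Lower bound on the correlation between monotone families in the average case. \emph{Adv. in Appl. Math.} 43 (2009), 31--45.

\bibitem{KLSSS15} S. Klein, A. Levi, M. Safra, C. Shikhelman and Y. Spinka. On the converse of Talagrand's influence inequality. arXiv:1506.06325 (2015).

\bibitem{MSS15} A. W. Marcus, D. A. Spielman and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann. of Math.} 182 (2015), 327--350.

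\bibitem{New80} C. M. Newman. Normal fluctuations and the FKG inequalities. \emph{Comm. Math. Phys.} 74 (1980), 119--128.

\bibitem{Riv94} R. L. Rivest. The RC5 encryption algorithm. In \emph{Fast Software Encryption} (1994), 86--96.

\bibitem{Tal94} M. Talagrand. On Russo's approximate zero-one law. \emph{Ann. Probab.} 22 (1994), 1576--1587.

\bibitem{Tal96} M. Talagrand. How much are increasing sets positively correlated? \emph{Combinatorica} 16 (1996), 243--258.

\end{thebibliography}

\end{document}
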